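\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\def\RR{{\mathbb{R}}}
\def\CC{{\mathbb{C}}}
\def\QQ{{\mathbb{Q}}}
\def\DD{{\mathbb{D}}}
\def\EE{{\mathbb{E}}}
\numberwithin{equation}{section}
\DeclareMathOperator{\lct}{lct}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\Wr}{Wr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\title{Convex analysis of log canonical thresholds \\
and their approximation for homogeneous ideals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computation of the log canonical threshold of an ideal generated by
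homogeneous polynomials with integer coefficients.
For every fixed degree bound $d$ and every fixed $\epsilon>0$, we give a randomized algorithm
that approximates the threshold within relative error $\epsilon$.
Its running time is polynomial in the number of variables, the number of generators,
and the magnitude (not the bit-length) of the coefficients.
The threshold is the asymptotic slope of a convex function,
and the algorithm estimates the slope at a finite point by Langevin dynamics.
The main step is to show that this slope is already close to its limit.
For this, we prove an upper bound on the Gaussian measure of the set where integer forms are small.
Its exponent is optimal up to a factor $1-\epsilon$, and its constant is effective
and independent of the coefficients.
\end{abstract}

Keywords: Log canonical threshold, recession function, symmetric space,
plurisubharmonic function, Bergman kernel, Wronskian, approximation scheme, Langevin dynamics

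\section{Introduction}

The {\em log canonical threshold} of a tuple $f=(f_1,\ldots,f_r)$ of polynomials
vanishing at the origin of $\CC^n$ is
\begin{equation}\label{eqn:lct}
\lct(f):=\sup\{\gamma>0 \mid \|f(x)\|^{-2\gamma} \mbox{ is integrable near } 0\}.
\end{equation}
It depends only on the ideal generated by $f$.
It is a basic invariant of singularities, which appears in birational geometry,
in criteria for K\"ahler--Einstein metrics, and in the growth of jet schemes;
see \cite{DK,Kollar,Lazarsfeld,Mustata}.
It is regarded as difficult to compute \cite{BFS}.
For monomial ideals it is the value of a linear program \cite{Howald}.
For general ideals, the available methods use resolution of singularities or Gr\"obner bases
in the Weyl algebra \cite{BerkeschLeykin,Shibuta}, and have no polynomial bound in $n$.
To our knowledge, no polynomial-time approximation scheme has been known,
even for quadrics with coefficients in $\{0,\pm1\}$.

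We approach this problem through the convex analysis on Hadamard spaces developed by
Hirai \cite{Hirai}, following Kapovich, Leeb, and Millson \cite{KLM}.
Its central object is the {\em recession function}, which records the limiting slopes
of a convex function along geodesic rays.
By a {\em system} we mean a tuple $f=(f_1,\ldots,f_r)\neq 0$ of homogeneous polynomials
in $n$ variables with degrees in $\{1,\ldots,d\}$. With a system we associate
\begin{equation}\label{eqn:phi}
\varphi_f(t):=-\log \EE\exp\left(-e^t\|f(z)\|^2\right)\quad (t\in\RR),
\end{equation}
where $z$ is the standard Gaussian vector in $\CC^n$, with density $\pi^{-n}e^{-\|z\|^2}$.

The linear case shows the idea. If $f(x)=Ax$ for an integer matrix $A$,
then $\lct(f)=\rank A$ and $\varphi_f(t)=\log\det(I+e^tA^\dagger A)$.
This function has three properties.
\begin{itemize}
\item[(a)] It is convex, and its slope increases to $\lct(f)$.
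\item[(b)] It satisfies $\varphi_f(t)\geq \lct(f)\,t$.
\item[(c)] Its slope at a given point can be computed efficiently.
\end{itemize}
Property (b) follows from the Cauchy--Binet formula, since a nonzero integer minor
has absolute value at least one. If the entries of $A$ are bounded by $H$, then (a) and (b)
force the slope to reach $(1-\epsilon)\lct(f)$ already at $t=O(\epsilon^{-1}\log (2nrH))$.
The analysis of scaling algorithms follows a similar pattern, with a Kempf--Ness function
in place of $\varphi_f$ and integer invariant polynomials in place of minors \cite{BFGOWW,DSW}.

Our goal is to obtain (a), (b), and (c) for systems of any fixed degree.
Property (a) is a known consequence of a theorem of Berndtsson \cite{Berndtsson}.
The difficulty lies in (b). No explicit invariants are available here,
and an integer system may be doubly exponentially close to systems with a different zero set.
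We nevertheless prove that every system with integer coefficients satisfies
\begin{equation}\label{eqn:intro}
\varphi_f(t)\geq \lct(f)\left((1-\epsilon)t-C\log (2n)\right)\quad (t\geq 0),
\end{equation}
where $C=2^{O(d/\epsilon)}$ depends only on $d$ and $\epsilon$ (Theorem~\ref{thm:bound}).
From this we obtain our main result (Theorem~\ref{thm:main}):
\begin{quote}
For fixed $d$ and $\epsilon$, the log canonical threshold of a system with integer coefficients
in $[-H,H]$ can be approximated within relative error $\epsilon$ in randomized time polynomial
in $n$, $r$, and $H$.
\end{quote}

The paper is organized as follows.
In Section~\ref{sec:convex}, we identify the threshold with a value of the recession function
of a convex function on the symmetric space of positive definite matrices.
We also show how to reduce the number of variables to $O(d\lct(f))$.

In Section~\ref{sec:bound}, we prove (\ref{eqn:intro}).
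Suppose that $f$ is small on a set of large volume.
We filter the polynomial ring by the integer polynomials that are small on this set,
and show that the filtration is almost closed under Jacobian determinants.
This property is purely algebraic.
It yields sets of large volume on which $f$ is arbitrarily small,
and hence an upper bound on $\lct(f)$.
The closest earlier results that we know are those of Bean \cite{Bean} and
Thunder \cite{Thunder}, who bounded real volumes independently of the coefficients
for binary and decomposable forms.

In Section~\ref{sec:algorithm}, we prove (c) and present the algorithm.
The slope of $\varphi_f$ is the mean energy of a Gibbs measure.
This measure is not log-concave in general, but H\"ormander's estimate gives it a spectral gap
on circle-invariant functions.
Estimating the real analogue of the threshold by a mean energy was proposed in statistics by
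Watanabe \cite{Watanabe}, and is done with Langevin dynamics in \cite{Lau}.
Our result is a worst-case guarantee for such an estimator in the complex homogeneous setting.

\section{Convex analysis of log canonical thresholds}\label{sec:convex}

\subsection{Plurisubharmonic functions}

Let $\DD^n$ denote the closed unit polydisc, and $\vol$ the Lebesgue measure.
A set is {\em circled} if it is invariant under $x\mapsto e^{i\theta}x$ for all $\theta\in\RR$.
For a domain $D\subseteq\CC^n$ and a weight $\phi$, the {\em Bergman kernel} at $x\in D$ is the
supremum of $|g(x)|^2$ over holomorphic $g$ with $\int_D|g|^2e^{-\phi}\leq1$.

\begin{Thm}[{\cite[Theorem 1.1]{Berndtsson}}]\label{thm:Berndtsson}
Let $D\subseteq\CC\times\CC^n$ be a pseudoconvex domain containing $\CC\times\{0\}$,
and let $\phi$ be plurisubharmonic on $D$.
Let ${\cal K}(s)$ be the Bergman kernel at $0$ of the fiber $D_s$ with weight $\phi(s,\cdot)$.
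Then $\log {\cal K}$ is subharmonic or identically $-\infty$.
\end{Thm}

We mostly use the following special case.

\begin{Lem}\label{lem:Prekopa}
In Theorem~\ref{thm:Berndtsson}, suppose that there are positive integers
$\omega_1,\ldots,\omega_n$ such that $x\mapsto(\tau^{\omega_i}x_i)_i$ maps each $D_s$ into itself
for $|\tau|\leq1$, and preserves $\phi$ for $|\tau|=1$.
Suppose also that $\int_{D_s}e^{-\phi}<\infty$ for all $s$.
Then $s\mapsto-\log\int_{D_s}e^{-\phi}$ is subharmonic.
In particular, it is convex if it depends only on ${\rm Re}\, s$,
and nondecreasing in $|s|$ if it depends only on $|s|$.
\end{Lem}
\begin{proof}
The mean of a holomorphic function $g$ over an orbit of the circle is $g(0)$. Hence
\begin{equation}\label{eqn:mean}
\int_{D_s}|g|^2e^{-\phi}\geq|g(0)|^2\int_{D_s}e^{-\phi},
\end{equation}
and ${\cal K}(s)=1/\int_{D_s}e^{-\phi}$.
\end{proof}

\subsection{The threshold as a recession function}

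Let $f$ be a system. Its order of vanishing at $0$ lies between $1$ and $d$,
and so we have the standard bounds (see \cite{DK,Lazarsfeld})
\begin{equation}\label{eqn:range}
1/d\leq\lct(f)\leq n.
\end{equation}
Define a circled compact set $\Omega_f(t)\subseteq\DD^n$ and a number $b_f(t)\geq0$ by
\[
\Omega_f(t):=\{x\mid \|x\|^2+e^t\|f(x)\|^2\leq1\},\qquad \vol\Omega_f(t)=\pi^ne^{-b_f(t)}.
\]

\begin{Lem}\label{lem:phi}
\begin{itemize}
\item[(1)] $\varphi_f$ is smooth, nonnegative, and convex, and
$\lim_{t\to\infty}\varphi_f(t)/t=\lct(f)$. In particular, $\varphi_f'(t)\leq\lct(f)$ for all $t$.
\item[(2)] $b_f(t)\leq\varphi_f(t)+\log(n!+1)$.
\end{itemize}
\end{Lem}
\begin{proof}
(1). Smoothness and nonnegativity are clear. For convexity, apply Lemma~\ref{lem:Prekopa} to
$\phi(s,x)=\|x\|^2+\|e^{s/2}f(x)\|^2$.
Since $\|f(\rho x)\|\geq\|f(x)\|$ for $\rho\geq1$, the function $\|f\|^{-2\gamma}$ is integrable
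near $0$ if and only if $\EE\|f(z)\|^{-2\gamma}<\infty$. The limit is now identified by
\[
\Gamma(\gamma)\,\EE\|f(z)\|^{-2\gamma}=\int_{-\infty}^{\infty}e^{\gamma t-\varphi_f(t)}dt.
\]

(2). Let $U(x):=\|x\|^2+e^t\|f(x)\|^2$. For $u\geq1$, the set $\{U\leq u\}$ is contained in
$\sqrt{u}\,\Omega_f(t)$. Hence
$\int e^{-U}=\int_0^\infty\vol\{U\leq u\}e^{-u}du\leq(n!+1)\vol\Omega_f(t)$.
\end{proof}

Let $P_N$ be the symmetric space of positive definite Hermitian $N\times N$ matrices.
Its rays are $Q(t)=ge^{t\diag\lambda}g^\dagger$ with $g\in GL(N,\CC)$ and $\lambda\in\RR^N$.
The recession function ${\cal D}^\infty$ of a convex function ${\cal D}$ takes the value
$\lim_{t\to\infty}{\cal D}(Q(t))/t$ at the end of this ray.
If $\lambda$ consists of $r$ ones followed by zeros, this end is identified with the subspace
spanned by the first $r$ columns of $g$; see \cite[Section 2.4]{Hirai}.

Let $v(x)\in\CC^N$ be the vector of all monomials of degree $d$,
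and regard $u\in\CC^N$ as the form $u^\dagger v(x)$.

\begin{Prop}\label{prop:recession}
The function ${\cal D}(Q):=-\log\EE\exp(-v(z)^\dagger Qv(z))$ is convex on $P_N$.
If $W$ is a nonzero subspace with basis $f$, then ${\cal D}^\infty(W)=\lct(f)$.
\end{Prop}
\begin{proof}
For convexity, apply Lemma~\ref{lem:Prekopa} to
$\|x\|^2+\|e^{s\diag\lambda/2}g^\dagger v(x)\|^2$.
Along a ray to $W$ we have $v^\dagger Q(t)v=e^t\|f\|^2+\|\tilde f\|^2$,
where $\tilde f$ completes $f$ to a basis. Since $\tilde f$ is bounded on $\DD^n$, we get
$\varphi_f(t)\leq{\cal D}(Q(t))\leq b_f(t)+O(1)$. Now use Lemma~\ref{lem:phi}.
\end{proof}

The function ${\cal D}$ is a Gaussian variant of the quantized Ding functional of K\"ahler
geometry \cite{BBGZ}. In these terms, (\ref{eqn:intro}) controls how fast a slope converges
to the value of the recession function at a rational point of the boundary.

\subsection{Reduction of the number of variables}

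\begin{Lem}\label{lem:restriction}
Let $f$ be a system, and let $n':=\lfloor d\lct(f)\rfloor+1$.
\begin{itemize}
\item[(1)] There is an $n\times n'$ matrix $A$ whose entries are roots of unity and for which
$f\circ A$ is a system with $\lct(f\circ A)\geq\lct(f)$.
\item[(2)] For every $n\times n'$ matrix $A$ whose entries are roots of unity, we have
$\varphi_f(t)\geq\varphi_{f\circ A}(t-d\log (nn'))$.
\end{itemize}
\end{Lem}
\begin{proof}
(1). Let $A$ and $y\in\CC^{n'}$ be independent and standard Gaussian.
Then $Ay$ has the same law as $\|y\|z$. For $\gamma<\lct(f)$ we have $d\gamma<n'$, and so
\[
\EE\|f(Ay)\|^{-2\gamma}\leq\EE\max\{1,\|y\|^{-2d\gamma}\}\cdot\EE\|f(z)\|^{-2\gamma}<\infty.
\]
Thus $\lct(f\circ A)\geq\lct(f)$ for almost every $A$.
The threshold is lower semicontinuous in the Zariski topology in algebraic families
\cite[Section 9.5.D]{Lazarsfeld}. Hence the inequality holds on a nonempty Zariski open set.
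Matrices of roots of unity are Zariski dense.

(2). For a unitary matrix $u$, the quantity $\EE\exp(-e^t\|f(u\diag(s_1,\ldots,s_n)z)\|^2)$
is nonincreasing in each $s_i\geq0$, by Lemma~\ref{lem:Prekopa}.
So the expectation in (\ref{eqn:phi}) does not decrease when $z$ is replaced by
$Ay/\sqrt{nn'}$, whose covariance is at most $I$.
Finally, $\|f(Ay/\sqrt{nn'})\|^2\geq(nn')^{-d}\|f(Ay)\|^2$.
\end{proof}

\section{A lower bound for integer systems}\label{sec:bound}

\subsection{Wronskians on a set of large volume}\label{subsec:Wronskian}

For an integer $m\geq1$, let
\[
N:=\binom{m+n}{n},\qquad M:=\frac{mN}{n+1}.
\]
The {\em Wronskian} of polynomials $p_1,\ldots,p_N$ in $x_1,\ldots,x_n$ is
\[
\Wr_m(p_1,\ldots,p_N):=\det\left(\partial^\alpha p_i/\alpha!\right)_{1\leq i\leq N,\ |\alpha|\leq m}.
\]
It is multilinear, and it has integral coefficients if the $p_i$ have.
For $m=1$ we write it as $[g_0,\ldots,g_n]$, and order the columns so that
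\[
[g_0,\ldots,g_n]=g_0^{n+1}\Jac(g_1/g_0,\ldots,g_n/g_0),
\]
where $\Jac$ is the Jacobian determinant.
The $N$ monomials $g^\alpha$ of degree $m$ in $g_0,\ldots,g_n$ satisfy
\begin{equation}\label{eqn:power}
\Wr_m\left((g^\alpha)_{|\alpha|=m}\right)=\pm[g_0,\ldots,g_n]^M.
\end{equation}
Indeed, the common factor $g_0^m$ comes out as $g_0^{mN}$, and so we may assume $g_0=1$.
Subtracting constants, we may assume that $g_1,\ldots,g_n$ vanish at the given point.
The matrix is then block triangular, and its diagonal blocks are the symmetric powers
of the Jacobian matrix of orders $0,\ldots,m$.

Our aim in this subsection is a bound on $\Wr_m$ that is uniform in $m$.
We start with a convex minimization on $P_N$.
Let $\kappa_n:=\pi^n(n+1)^{n+1}/n!$.

\begin{Lem}\label{lem:FS}
Let $v(y):=(y^\alpha)_{|\alpha|\leq m}$. Every $A\in GL(N,\CC)$ satisfies
\[
\int_{\CC^n}\|Av(y)\|^{-2(n+1)/m}dy\leq\kappa_n|\det A|^{-2/M}.
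\]
\end{Lem}
\begin{proof}
For $x\in\CC^{n+1}$, let $\tilde v(x):=(\binom{m}{\alpha}^{1/2}x^\alpha)_{|\alpha|=m}$.
Then $\tilde v(1,y)=Tv(y)$ for a positive diagonal matrix $T$ with $\det T^2\leq(n+1)^{mN}$.
For $Q\in P_N$, let
\[
J(Q):=\int_{\CC^n}\left(\tilde v(1,y)^\dagger Q\tilde v(1,y)\right)^{-(n+1)/m}dy.
\]
The substitution $x=x_0(1,y)$ shows that $J(Q)$ is a constant multiple of
$\int_{\CC^{n+1}}\exp(-\tilde v^\dagger Q\tilde v)$.
By Lemma~\ref{lem:Prekopa}, the smooth function $-\log J(Q)-M^{-1}\log\det Q$ is convex on $P_N$.
It is invariant under $U(n+1)$, which acts unitarily and irreducibly on $\CC^N$.
So its gradient at $I$ is a scalar matrix.
It is also invariant under scaling of $Q$, and so this gradient is zero.
Therefore $J(Q)\leq J(I)(\det Q)^{-1/M}$, where $J(I)=\pi^n/n!$.
Take $Q=T^{-1}A^\dagger AT^{-1}$.
\end{proof}

Fix an integer $k\geq1$, and let $k_0:=(n+1)k$.
For a compact set $K$ of positive volume, let $\|p\|_K:=\max_K|p|$ and
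\[
B_K(x):=\max\left\{|p(x)|^2 \;\middle|\; \deg p\leq k_0,\ \int_K|p|^2\leq1\right\}.
\]
The next proof degenerates a weight to its homogeneous model,
in the manner of Berndtsson and Lempert \cite{BerndtssonLempert}.

\begin{Lem}\label{lem:Wronskian}
If $p_1,\ldots,p_N$ have degree at most $mk$, then
\[
|\Wr_m(p_1,\ldots,p_N)(x)|^2\leq N^N\left(\kappa_nB_K(x)\right)^M\prod_i\|p_i\|_K^2
\quad(x\in\CC^n).
\]
\end{Lem}
\begin{proof}
By translation and scaling, we may assume that $x=0$ and $\|p_i\|_K=1$.
We may also assume that the Wronskian is nonzero at $0$.
By QR-decomposition of its matrix, a unitary transformation of $(p_i)$ gives polynomials
$(\tilde p_\alpha)_{|\alpha|\leq m}$ such that $\tilde p_\alpha$ vanishes to order
at least $|\alpha|$ at $0$. Then
\[
\phi(s,y):=\frac{n+1}{m}\log\sum_\alpha\left|s^{-|\alpha|}\tilde p_\alpha(sy)\right|^2
\]
is plurisubharmonic on $\CC\times\CC^n$.
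The kernel ${\cal K}(s)$ of Theorem~\ref{thm:Berndtsson} is constant on $|s|=1$,
and hence ${\cal K}(0)\leq{\cal K}(1)$.

At $s=0$ the sum equals $\|Av(y)\|^2$, where $A$ is block diagonal and $|\det A|$ is
the absolute value of the Wronskian at $0$.
Testing with a constant function and using Lemma~\ref{lem:FS}, we get
${\cal K}(0)\geq|\det A|^{2/M}/\kappa_n$.

At $s=1$ the sum equals $\sum_i|p_i(y)|^2$.
Thus $\phi(1,y)\leq2k_0\log(1+\|y\|)+O(1)$, and an entire function $g$ with
$\int|g|^2e^{-\phi(1,\cdot)}<\infty$ is a polynomial of degree at most $k_0$.
Also $e^{\phi(1,\cdot)}\leq N^{(n+1)/m}$ on $K$.
So ${\cal K}(1)\leq N^{(n+1)/m}B_K(0)$.
Combine the three inequalities and take the $M$-th power.
\end{proof}

We next remove the points where $B_K$ is large.
The argument is a version of the outlier removal of Dunagan and Vempala \cite{DunaganVempala}.

\begin{Prop}\label{prop:K}
Let $\Omega\subseteq\DD^n$ be a circled compact set of volume $\pi^ne^{-b}$.
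There is a circled compact set $K\subseteq\Omega$ of positive volume such that
\begin{equation}\label{eqn:K}
\|\Wr_m(p_1,\ldots,p_N)\|_K^2\leq N^Ne^{Mb'}\prod_i\|p_i\|_K^2
\end{equation}
for all $m\geq1$ and all $p_i$ of degree at most $mk$.
Here $b':=b+\log(1+b)+c_0n\log(2nk)$, and $c_0$ is an absolute constant.
\end{Prop}
\begin{proof}
Let $V:=\vol\Omega$ and $\ell:=b+\log(32n)$.
Let $N_0\leq(k_0+1)^n$ be the number of monomials of degree at most $k_0$,
and let $G(E)$ be their Gram matrix in $L^2(E)$. We first show
\begin{equation}\label{eqn:Gram}
\log\det G(\Omega)-\log\det G(E)\leq3N_0k_0\ell\quad(E\subseteq\Omega,\ \vol E\geq V/2).
\end{equation}
We use the inequality of Brudnyi and Ganzburg \cite{BrudnyiGanzburg}:
if $B\subseteq\RR^{\nu}$ is a convex body, $E'\subseteq B$ is measurable,
and $P$ is a real polynomial, then
$\sup_B|P|\leq(4\nu\vol B/\vol E')^{\deg P}\sup_{E'}|P|$.
Let $\deg p\leq k_0$. By Markov's inequality, $|p|^2\leq(4/V)\int_E|p|^2$ on a subset $E'$ of $E$
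of volume at least $V/4$. Taking $P=|p|^2$ and $B=\DD^n$, we obtain
$\int_\Omega|p|^2\leq4e^{2k_0\ell}\int_E|p|^2$. This gives (\ref{eqn:Gram}).

Let $\Lambda:=13N_0k_0\ell/V$. Define circled compact sets by $K_0:=\Omega$ and
$K_{j+1}:=\{x\in K_j\mid B_{K_j}(x)\leq\Lambda\}$.
We claim that $\vol K_j\geq3V/4$ for all $j$. Suppose that this holds up to $j$.
Since $\int_{K_j}B_{K_j}=N_0$, the next step removes volume at most $N_0/\Lambda\leq V/13$.
So $\vol K_{j+1}\geq V/2$. By concavity of $\log\det$, for $i\leq j$ we have
\[
\log\det G(K_i)-\log\det G(K_{i+1})\geq\int_{K_i\setminus K_{i+1}}B_{K_i}
\geq\Lambda\vol(K_i\setminus K_{i+1}).
\]
Summing over $i$ and using (\ref{eqn:Gram}), we get $\vol(\Omega\setminus K_{j+1})\leq3V/13$.
This proves the claim.

Let $K:=\bigcap_jK_j$. Then $\vol K\geq3V/4$ and $G(K_j)\to G(K)$.
Hence $B_K\leq\Lambda$ on $K$. Since $\log(\kappa_n\Lambda)\leq b'$ for a suitable $c_0$,
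Lemma~\ref{lem:Wronskian} gives (\ref{eqn:K}).
\end{proof}

\subsection{Weight functions}

Let $F\subseteq\CC$ be a number field, and let $f$ be a system with coefficients in $F$.
Let $R_D$ be the space of polynomials in $F[x_1,\ldots,x_n]$ of degree at most $D$.
We work in the graded ring $\bigoplus_DR_D$. Thus each polynomial carries a formal degree $D$,
and formal degrees add under multiplication.
The bracket of $n+1$ elements of $R_D$ is regarded as an element of $R_{(n+1)D}$.

A {\em $(k,a)$-weight function} for $f$ is a function $w$ from the disjoint union of
$R_1,R_2,\ldots$ to $[0,\infty]$ with the following properties.
\begin{itemize}
\item[(W1)] $w(0)=\infty$, and $w(cg+c'h)\geq\min\{w(g),w(h)\}$ for $g,h\in R_D$ and $c,c'\in F$.
\item[(W2)] $w(gh)\geq w(g)+w(h)$, and $w(g^l)=lw(g)$ for $l\geq1$.
\item[(W3)] In $R_d$, we have $w(1)=0$ and $w(f_i)\geq1$ for all $i$.
\item[(W4)] $w([g_0,\ldots,g_n])\geq\sum_iw(g_i)-a$ for $g_0,\ldots,g_n\in R_D$ with $D\leq k$.
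\end{itemize}
One may think of $w$ as a valuation and of $a$ as its log discrepancy,
although $w$ need not be additive on products.
We construct $w$ from a filtration by successive minima, a standard tool of Arakelov geometry;
see \cite{BoucksomChen}.
Below, $\EE_\sigma$ denotes the average over all embeddings $\sigma:F\to\CC$.

\begin{Prop}\label{prop:weight}
Suppose that the coefficients of $f$ are algebraic integers.
Let $t>0$, $k\geq1$, and $b:=\EE_\sigma b_{\sigma f}(t)$.
Then $f$ has a $(k,a)$-weight function with
\[
a=\frac{b+\log(1+b)+c_0n\log(2nk)}{t}.
\]
\end{Prop}
\begin{proof}
Let $K_\sigma\subseteq\Omega_{\sigma f}(t)$ be given by Proposition~\ref{prop:K}.
Call $p\in F[x]$ {\em integral} if its coefficients are algebraic integers,
and for such $p$ let
\[
\theta(p):=-\frac1t\,\EE_\sigma\log\|\sigma p\|_{K_\sigma}^2 .
\]
Then $\theta(pp')\geq\theta(p)+\theta(p')$, $\theta(x^\alpha)\geq0$, and $\theta(f_i)\geq1$.
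Since $K_\sigma$ is circled, we have $|\sigma p(0)|\leq\|\sigma p\|_{K_\sigma}$.
The norm of a nonzero algebraic integer has absolute value at least one. Hence
\begin{equation}\label{eqn:origin}
\theta(p)>0\ \Longrightarrow\ p(0)=0.
\end{equation}
By (\ref{eqn:K}) and concavity of the logarithm, integral polynomials of degree at most $mk$ satisfy
\begin{equation}\label{eqn:theta}
\theta(\Wr_m(p_1,\ldots,p_N))\geq\sum_i\theta(p_i)-Ma-(N\log N)/t.
\end{equation}

For $g\in R_D$, let $u(g)$ be the supremum of $\lambda$ such that $g$ is an $F$-linear combination
of integral $p\in R_D$ with $\theta(p)\geq\lambda$.
Then $u\geq0$, $u(gh)\geq u(g)+u(h)$, and $u$ satisfies (W1). By Fekete's lemma, we can define
\[
w(g):=\lim_{l\to\infty}u(g^l)/l=\sup_{l\geq1}u(g^l)/l.
\]
Property (W2) is immediate. If $\lambda<w(g)$, then $u(g^l)\geq l\lambda-O(1)$ for all $l\geq0$.
So (W1) follows from the binomial theorem.
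By (\ref{eqn:origin}), we have $u(1)=0$ in every $R_D$, and (W3) follows.

For (W4), take real numbers $\lambda_i<w(g_i)$.
There is a constant $c$ such that $u(g^\alpha)>\sum_i\alpha_i\lambda_i-c$ for all $\alpha$.
For $|\alpha|=m$, write $g^\alpha$ as a linear combination of integral $p\in R_{mD}$ with
$\theta(p)\geq\sum_i\alpha_i\lambda_i-c$.
Expand the left side of (\ref{eqn:power}) by multilinearity, and apply (\ref{eqn:theta}) to each term.
Since $\sum_{|\alpha|=m}\alpha_i=M$ for each $i$, we obtain
\[
u\left([g_0,\ldots,g_n]^M\right)\geq M\sum_i\lambda_i-Ma-cN-(N\log N)/t.
\]
The formal degrees agree, since $NmD=M(n+1)D$.
Divide by $M$ and let $m\to\infty$. The last two terms tend to zero, and (W4) follows.
\end{proof}

\subsection{From a weight function to the threshold}

\begin{Prop}\label{prop:threshold}
For $\epsilon\in(0,1)$ there is an integer $k=k(n,d,\epsilon)$ with
$\log k\leq2^{O(1/\epsilon)}\log(2nd)$ and the following property.
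If $f$ has a $(k,a)$-weight function, then $\lct(f)\leq a+\epsilon n$.
\end{Prop}

The proof enlarges a list of small functions by repeated differentiation,
which recalls Kohn's procedure for subelliptic multipliers \cite{Kohn}.
It is essential that the number of rounds depends only on $\epsilon$.

Let $q\in R_D$ with $w(q)<\infty$. A pair $(h,\lambda)\in F(x)\times\QQ$ is {\em $q$-bounded}
if $qh\in R_D$ and $w(qh)\geq w(q)+\lambda$.
For rational functions $g_1,\ldots,g_n$ with nonzero Jacobian,
$\partial/\partial g_i$ denotes differentiation in the coordinate system $g$.
One round is described by the next lemma.

\begin{Lem}\label{lem:round}
Let $w$ be a $(k,a)$-weight function with rational $a\leq n$,
and let $1/\eta$ be a positive integer.
Let $q\in R_D$ with $D\leq k$ and $w(q)<\infty$.
Let ${\cal H}$ be a finite set of $q$-bounded pairs that contains, for each $i$,
a pair $(x_i,\lambda)$ with $\lambda\geq-1$.
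Then there are $(g_1,\mu_1),\ldots,(g_n,\mu_n)\in{\cal H}$ with $J:=\Jac(g)\neq0$,
and an element $q'$ of formal degree at most $5nD/\eta$ with $w(q')<\infty$,
such that the following pairs are $q'$-bounded for all $(h,\lambda)\in{\cal H}$ and all $i$:
\begin{equation}\label{eqn:pairs}
(h,\ \lambda-\eta),\qquad
\left(\frac{\partial h}{\partial g_i},\ \lambda-\mu_i\right),\qquad
\Big(J,\ \sum_i\mu_i-a-(n+1)\eta\Big).
\end{equation}
Moreover, $q$ and $J$ are nonzero wherever $q'$ is nonzero.
\end{Lem}
\begin{proof}
Let $L:=2n/\eta+n$. For an $n$-tuple $(g_i,\mu_i)$ of members of ${\cal H}$, let
$W:=[q,qg_1,\ldots,qg_n]=q^{n+1}\Jac(g)$ and
\[
\psi(l):=w(q^lW)-(l+n+1)w(q)-\sum_i\mu_i\quad(l=0,1,\ldots,L).
\]
Choose a tuple that minimizes $\psi(L)$, and let $q':=q^LW$.
Comparison with $g=x$ gives $\psi(L)\leq n$. In particular, $w(q')<\infty$ and $J\neq0$.
By (W4), we have $\psi(0)\geq-a\geq-n$.
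By (W2), $\psi$ is nondecreasing. It is also concave, since
$2w(q^lW)=w(q^{l-1}W\cdot q^{l+1}W)$. Therefore
\begin{equation}\label{eqn:increment}
\psi(l)-\psi(l-1)\leq2n/l\leq\eta\quad(L-n\leq l\leq L).
\end{equation}

For the first pair, write $q'h=(qh)(q^{L-1}W)$ and use (\ref{eqn:increment}) once.
For the second pair, Cramer's rule gives $q'\,\partial h/\partial g_i=q^LW'$,
where $W'$ belongs to the tuple with $(g_i,\mu_i)$ replaced by $(h,\lambda)$.
Minimality gives $w(q^LW')-\lambda\geq w(q')-\mu_i$.
For the third pair, write $q'J=W\cdot q^{L-n-1}W$,
and use $\psi(0)\geq-a$ together with all $n+1$ inequalities (\ref{eqn:increment}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
Set
\[
m:=\lceil2/\epsilon\rceil,\quad P:=2^m-1,\quad \zeta:=\frac{1}{m(2P+4)},\quad
s:=\frac{5P}{\zeta}+1,\quad \eta:=\frac{\zeta}{s},
\]
and $k:=d(5n/\eta)^s$. By (\ref{eqn:range}), we may assume $a<n$.
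Since (W4) persists when $a$ is increased, it suffices to treat rational $a$.

Start with $q_0:=1\in R_d$ and the set ${\cal H}_0$ of all $(x_i,0)$ and $(f_i,1)$.
For $j=0,\ldots,s-1$, apply Lemma~\ref{lem:round} to $q_j$ and ${\cal H}_j$.
Denote the output by $(g_{j,i},\mu_{j,i})$, $J_j$, and $q_{j+1}$,
and let ${\cal H}_{j+1}$ be the set of pairs (\ref{eqn:pairs}).
The lemma applies in each round, because $(x_i,-j\eta)\in{\cal H}_j$.
On $\{q_s\neq0\}$, all these functions are regular, and each $g_j$ is a local coordinate system.

\medskip\noindent
{\em Step 1: Points at which all functions are small.}
We claim that there is a sequence of numbers $\delta\downarrow0$ and points
$\xi=\xi(\delta)\in\CC^n$ with $q_s(\xi)\neq0$ and
\begin{equation}\label{eqn:xi}
h(\xi)=O(\delta^\lambda)\quad((h,\lambda)\in{\cal H}_s).
\end{equation}
In the rest of this proof, implied constants may depend on everything except $\delta$.

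Let $\nu$ be a common denominator of all these $\lambda$.
Let $Y$ be the Zariski closure of the image of $\{q_s\neq0\}\times\CC^*$ under
\[
(x,\tau)\mapsto\left(\tau,\ (\tau^{-\nu\lambda}h(x))_{(h,\lambda)\in{\cal H}_s}\right).
\]
Suppose that $Y$ does not meet $\{\tau=0\}$.
By the Nullstellensatz, $1$ equals $\tau$ times a polynomial in these coordinates.
Taking the coefficient of $\tau^0$, we see that $1$ is a linear combination of products
$h_1\cdots h_p$ with $(h_i,\lambda_i)\in{\cal H}_s$ and $\sum_i\lambda_i>0$.
Since the products lie in $F(x)$, the coefficients can be taken in $F$.
Multiply by $q_s^l$ for large $l$. Then (W1) and (W2) give $w(q_s^l)>lw(q_s)$, a contradiction.
So $Y$ meets $\{\tau=0\}$. The image is constructible, and hence dense in $Y$
in the Euclidean topology. The claim follows with $\delta=|\tau|^\nu$.

\medskip\noindent
{\em Step 2: Choice of a coordinate system.}
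Define vector fields $X_{j,i}:=\delta^{\mu_{j,i}}\,\partial/\partial g_{j,i}$.
By (\ref{eqn:pairs}) and (\ref{eqn:xi}), for $(h,\lambda)\in{\cal H}_j$, $p\geq0$,
and $j\leq j_1<\cdots<j_p<s$, we have
\begin{equation}\label{eqn:X}
(X_{j_p,i_p}\cdots X_{j_1,i_1}h)(\xi)=O(\delta^{\lambda-\zeta}).
\end{equation}
Let
\[
\Delta_j:=\left|\det\left((X_{j,i}x_{i'})(\xi)\right)_{i,i'}\right|
=\delta^{\sum_i\mu_{j,i}}/|J_j(\xi)|.
\]
Applying (\ref{eqn:X}) to the $x_{i'}$ gives $\Delta_j=O(\delta^{-n\zeta})$.
Applying it to $J_j$ with $p=0$ gives $1/\Delta_j=O(\delta^{-a-3n\zeta})$.
After passing to a subsequence, we have
\[
\Delta_j=\delta^{a_j+o(1)},\qquad -n\zeta\leq a_j\leq a+3n\zeta .
\]
There is an index $j<s-P$ such that
\begin{equation}\label{eqn:window}
a_{j+l}\leq a_j+n\zeta\quad(l=1,\ldots,P).
\end{equation}
Otherwise, starting from $j=0$, we could make $5/\zeta$ jumps of length at most $P$,
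each increasing $a_j$ by more than $n\zeta$.
But the $a_j$ lie in an interval of length at most $5n$.

Fix this $j$, and use the local coordinates $y_i:=\delta^{-\mu_{j,i}}(g_{j,i}-g_{j,i}(\xi))$ at $\xi$.
For a holomorphic germ $h$ at $\xi$, let $h^{(l)}$ be the homogeneous part of degree $l$
of its Taylor series in $y$. Let
\[
\Phi:=(\delta^\zeta x,\ \delta^{\zeta-1}f).
\]
By (\ref{eqn:X}), we have $\Phi(\xi)=O(1)$.

\medskip\noindent
{\em Step 3: The Taylor coefficients of $\Phi$ are bounded on a large set.}
We show that, for a large constant $c$, the set
\[
V:=\{v\in\CC^n\mid\|v\|<c,\ \ l!\,\|\Phi^{(l)}(v)\|<c\ \ (l=1,\ldots,m)\}
\]
satisfies
\begin{equation}\label{eqn:V}
\vol V\geq\delta^{4Pn\zeta+o(1)}.
\end{equation}

Let ${\cal A}:=\CC[z_1,\ldots,z_m]/(z_1^2,\ldots,z_m^2)$.
Let $S_1,\ldots,S_P$ be the nonempty subsets of $\{1,\ldots,m\}$,
and write $z_S:=\prod_{i\in S}z_i$.
For $u=(u_1,\ldots,u_P)\in(\DD^n)^P$, let $D_l:=\delta^\zeta\sum_iu_{l,i}X_{j+l,i}$ and
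\[
\chi_u(h):=\big((1+z_{S_P}D_P)\cdots(1+z_{S_1}D_1)h\big)(\xi)\in{\cal A}.
\]
Since each $D_l$ is a derivation and $z_S^2=0$, the map $\chi_u$ is an algebra homomorphism
on germs at $\xi$. Write $\chi_u(y)=\sum_{S\neq\emptyset}z_Sy_S$ with $y_S\in\CC^n$. Then
\begin{equation}\label{eqn:jet}
\chi_u(\Phi)-\Phi(\xi)=\sum_{l=1}^m\Phi^{(l)}\Big(\sum_Sz_Sy_S\Big).
\end{equation}
Let $\hat V\subseteq(\CC^n)^P$ be the set of all tuples $(y_S)$ for which each $y_S$,
and each coefficient of the right side of (\ref{eqn:jet}), has norm less than $c$.
By (\ref{eqn:X}), the coefficients of $\chi_u(y)$ and $\chi_u(\Phi)$ are $O(1)$.
So $u\mapsto(y_S)$ maps $(\DD^n)^P$ into $\hat V$ if $c$ is large.

The vector $y_{S_l}$ is $(D_ly)(\xi)$ plus a polynomial in those $u_{l'}$ with
$S_{l'}\subsetneq S_l$. The linear map $u_l\mapsto(D_ly)(\xi)$ has a determinant of absolute value
$\delta^{n\zeta}\Delta_{j+l}/\Delta_j$.
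Hence $u\mapsto(y_S)$ is injective and has a constant Jacobian.
By (\ref{eqn:window}), the absolute value of this Jacobian is at least $\delta^{2Pn\zeta+o(1)}$.
Thus $\vol\hat V\geq\delta^{4Pn\zeta+o(1)}$.

Take linear coordinates $(v,v')$ on $(\CC^n)^P$, where $v:=y_{\{1\}}$, and $v'$ consists of the
$y_{\{i\}}-y_{\{1\}}$ for $i\geq2$ and the $y_S$ for $|S|\geq2$.
The slice of $\hat V$ at $v'=0$ is exactly $V$.
Also $\|v'\|<c'$ on $\hat V$ for a constant $c'$.
Consider the pseudoconvex domain
\[
\{(\tau,v,v')\mid\tau\in\CC,\ (v,\tau v')\in\hat V,\ \|v'\|<c'\}.
\]
Give $y_S$ the weight $|S|$. Then the coefficient of $z_S$ on the right side of (\ref{eqn:jet})
is homogeneous of weight $|S|$, and so Lemma~\ref{lem:Prekopa} applies with $\phi=0$.
The volume of the fiber depends only on $|\tau|$, and is therefore largest at $\tau=0$.
The fiber at $1$ is $\hat V$, and the fiber at $0$ is the product of $V$ and a fixed ball.
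This proves (\ref{eqn:V}).

\medskip\noindent
{\em Step 4: A large set on which $f$ is small.}
Let $\rho:=\delta^{1/m}$, and define a polynomial map $\Psi:\CC^n\to\CC^n$ by
\[
\Psi(v):=\delta^\zeta\sum_{l=0}^m\rho^lx^{(l)}(v).
\]
For $v\in V$, each $\delta^\zeta x^{(l)}(v)$ is $O(1)$.
So $\Psi(v)=O(1)$, and $f_i(\Psi(v))$ is a polynomial in $\rho$ with bounded coefficients.
For $l\leq m$, its coefficient of $\rho^l$ is $\delta^{\zeta\deg f_i}f_i^{(l)}(v)=O(\delta)$.
Hence $f=O(\delta)$ on $\Psi(V)$.

By B\'ezout's theorem, a point has at most $m^n$ preimages at which $\Jac\Psi\neq0$.
By (\ref{eqn:mean}), we obtain
\[
m^n\vol\Psi(V)\geq\int_V|\Jac\Psi|^2\geq|\Jac\Psi(0)|^2\vol V.
\]
Here $|\Jac\Psi(0)|=\delta^{n\zeta+n/m}\Delta_j$. Thus $\vol\Psi(V)\geq\delta^{2E+o(1)}$, where
\[
E:=a_j+n\zeta+n/m+2Pn\zeta\leq a+(2P+4)n\zeta+n/m\leq a+\epsilon n.
\]
Take $e^t=\delta^{-2}$ in (\ref{eqn:phi}), and restrict the expectation to $\Psi(V)$.
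This gives $\varphi_f(t)\leq(E+o(1))t$ along a sequence $t\to\infty$.
By Lemma~\ref{lem:phi}, we conclude that $\lct(f)\leq E$.
\end{proof}

\subsection{The lower bound}

\begin{Thm}\label{thm:numberfield}
For $\epsilon\in(0,1)$ there is $C_1(\epsilon)=2^{O(1/\epsilon)}$ such that every system $f$
whose coefficients are integers of a number field satisfies
\[
\EE_\sigma\varphi_{\sigma f}(t)\geq(\lct(f)-\epsilon n)\,t-C_1(\epsilon)\,n\log(2nd)\quad(t\geq0).
\]
\end{Thm}
\begin{proof}
The case $t=0$ is trivial. Let $t>0$, $k:=k(n,d,\epsilon/2)$, and $b:=\EE_\sigma b_{\sigma f}(t)$.
Propositions~\ref{prop:weight} and \ref{prop:threshold} give
\[
(\lct(f)-\epsilon n/2)\,t\leq b+\log(1+b)+c_0n\log(2nk).
\]
If $b\leq nt$, then $\log(1+b)\leq\epsilon nt/2+\log(2/\epsilon)$, and so
\[
b\geq(\lct(f)-\epsilon n)\,t-\log(2/\epsilon)-c_0n\log(2nk).
\]
If $b>nt$, the same inequality holds by (\ref{eqn:range}).
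Now apply Lemma~\ref{lem:phi}~(2).
\end{proof}

\begin{Thm}\label{thm:bound}
For $d\geq1$ and $\epsilon\in(0,1)$ there is $C(d,\epsilon)=2^{O(d/\epsilon)}$
with the following property.
Every nonzero tuple $f$ of homogeneous polynomials in $n$ variables, with degrees in
$\{1,\ldots,d\}$ and integer coefficients, satisfies
\[
\varphi_f(t)\geq\lct(f)\left((1-\epsilon)t-C(d,\epsilon)\log(2n)\right)\quad(t\geq0).
\]
\end{Thm}
\begin{proof}
Let $c:=\lct(f)$. Take $n'$ and $A$ from Lemma~\ref{lem:restriction}~(1),
and let $t_0:=d\log(nn')$. By (\ref{eqn:range}), we have $n'\leq2dc\leq2dn$.
The coefficients of $f\circ A$ are integers of a cyclotomic field,
and $\sigma(f\circ A)=f\circ\sigma A$.
Apply Lemma~\ref{lem:restriction}~(2) to each $\sigma A$, and then
Theorem~\ref{thm:numberfield} with $\epsilon/(2d)$. For $t\geq t_0$ this gives
\[
\varphi_f(t)\geq\EE_\sigma\varphi_{f\circ\sigma A}(t-t_0)
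\geq(1-\epsilon)c\,(t-t_0)-2dc\,C_1\!\left(\frac{\epsilon}{2d}\right)\log(4d^2n).
\]
For $t<t_0$ the last expression is negative, and so it is still a lower bound on $\varphi_f(t)$.
Since $t_0\leq d\log(2dn^2)$, the theorem follows.
\end{proof}

\begin{Rem}
By Markov's inequality, Theorem~\ref{thm:bound} gives the small-ball estimate
\[
\Pr(\|f(z)\|\leq\delta)\leq e\left((2n)^{C(d,\epsilon)}\,\delta^{2(1-\epsilon)}\right)^{\lct(f)}
\quad(0<\delta\leq1).
\]
The loss of $\epsilon$ cannot be removed. For $f=x_1x_2$, we have $\lct(f)=1$,
and the probability has order $\delta^2\log(1/\delta)$.
\end{Rem}

\section{Approximation algorithm}\label{sec:algorithm}

In this section $d$ is fixed, and $f=(f_1,\ldots,f_r)$ is a system with integer coefficients
in $[-H,H]$.

\subsection{Evaluation of the slope}

For $\beta=e^t$, let ${\cal E}(x):=\beta\|f(x)\|^2$ and $U(x):=\|x\|^2+{\cal E}(x)$.
Let $\nu$ be the probability measure on $\CC^n$ with density proportional to $e^{-U}$.
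Differentiating (\ref{eqn:phi}), we get
$\varphi_f'(t)=\EE_\nu{\cal E}$ and $\varphi_f''(t)=\EE_\nu{\cal E}-\Var_\nu{\cal E}$.
So Lemma~\ref{lem:phi} gives
\begin{equation}\label{eqn:variance}
\Var_\nu{\cal E}\leq\EE_\nu{\cal E}=\varphi_f'(t)\leq\lct(f).
\end{equation}
It remains to sample from $\nu$. We use the following known consequence of H\"ormander's
estimate; compare \cite{Cordero}.

\begin{Lem}\label{lem:Poincare}
Every smooth real function $u\in L^2(\nu)$ that is invariant under $x\mapsto e^{i\theta}x$
satisfies $\Var_\nu u\leq\frac14\EE_\nu\|\nabla u\|^2$.
\end{Lem}
\begin{proof}
We may assume $\EE_\nu u=0$. Averaging over the circle shows that $u$ is orthogonal to
every entire function in $L^2(\nu)$.
Thus $u$ is the solution of $\bar\partial v=\bar\partial u$ of least norm.
The complex Hessian of $U$ is at least $I$.
So H\"ormander's estimate \cite[Theorem 2.2.1$'$]{Hormander} provides a solution with
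$\EE_\nu|v|^2\leq\EE_\nu\sum_i|\partial u/\partial\bar x_i|^2=\frac14\EE_\nu\|\nabla u\|^2$.
\end{proof}

\begin{Prop}\label{prop:sampling}
Given $f$, a positive integer $\beta$, and $\tau\in(0,1)$, one can generate a random rational number
$\hat{\cal E}$ in time polynomial in $n,r,H,\beta,1/\tau$ with the following property.
It can be coupled with $x\sim\nu$ so that $|\hat{\cal E}-{\cal E}(x)|\leq\tau$
with probability at least $1-\tau$.
\end{Prop}
\begin{proof}
Below, ``polynomial'' refers to the parameters in the statement.
Consider the Langevin diffusion on $\CC^n=\RR^{2n}$,
\[
dX_s=-\nabla U(X_s)\,ds+\sqrt2\,dB_s,
\]
with $X_0$ uniform on $\DD^n$.
By homogeneity of the $f_i$, we have $\langle x,\nabla U(x)\rangle\geq0$.
It\^o's formula for $\|X_s\|^2$ and optional stopping give
\begin{equation}\label{eqn:exit}
\Pr\Big(\sup_{s\leq T}\|X_s\|\geq R\Big)\leq(n+4nT)/R^2.
\end{equation}
In particular, the diffusion does not explode. It is reversible with respect to $\nu$.
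Let $u_s$ be the density of $X_s$ with respect to $\nu$. It is circle-invariant,
since $U$ and the initial law are.
By the usual dissipation identity (see \cite[Section 4.2]{BGL}) and Lemma~\ref{lem:Poincare},
\[
\frac{d}{ds}\Var_\nu u_s=-2\EE_\nu\|\nabla u_s\|^2\leq-8\Var_\nu u_s\quad(s>0).
\]
Also $\Var_\nu u_0\leq\sup u_0\leq\exp(\max_{\DD^n}U)$, and $\max_{\DD^n}U$ is polynomially bounded.
So for a polynomial $T$, the law of $X_T$ is within $\tau/4$ of $\nu$ in total variation.

The discretization is standard; see \cite{Dalalyan}.
Choose a polynomial $R$ that makes the right side of (\ref{eqn:exit}) at most $\tau/4$.
Replace the drift by $-\nabla U(\Pi x)$, where $\Pi$ is the projection onto the cube $[-R,R]^{2n}$.
This changes the path with probability at most $\tau/4$.
The new drift is bounded by $G$ and $G$-Lipschitz for a polynomial $G$.
Run the Euler scheme with step size $h$ dividing $T$.
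By Girsanov's theorem, the relative entropy of its continuous interpolation
with respect to the modified diffusion on $[0,T]$ is at most $TG^2(G^2h^2+4nh)/4$.
By Pinsker's inequality, the total variation distance is at most $\tau/4$ for a polynomial $1/h$.

Finally, a rounding error in one step is amplified by a factor of at most $(1+hG)^{T/h}\leq e^{GT}$.
Hence polynomially many bits, for the arithmetic and for the random variables, suffice to compute
${\cal E}$ at the endpoint within $\tau$, except with probability $\tau/4$.
\end{proof}

\subsection{The approximation scheme}

\begin{Thm}\label{thm:main}
Fix $d\geq1$ and $\epsilon\in(0,1)$. There is a randomized algorithm with the following property.
Its input is a nonzero tuple $f=(f_1,\ldots,f_r)$ of homogeneous polynomials in $n$ variables,
with degrees in $\{1,\ldots,d\}$ and integer coefficients in $[-H,H]$.
It runs in time polynomial in $n$, $r$, and $H$, and with probability at least $2/3$
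it outputs a rational number $\hat c$ with
\[
(1-\epsilon)\lct(f)\leq\hat c\leq(1+\epsilon)\lct(f).
\]
\end{Thm}
\begin{proof}
Let $c:=\lct(f)$, $\epsilon':=\epsilon/4$, and $C:=C(d,\epsilon')$.
Let $t_1:=\log(d\cdot d!\,rH^2n^d)$.
Since $\EE\|f(z)\|^2\leq d!\,rH^2n^d$, Jensen's inequality gives $\varphi_f(-t_1)\leq1/d\leq c$.
Choose an integer $\beta=e^t$, bounded by a polynomial in $n,r,H$, such that
\[
\epsilon't\geq C\log(2n)+1+t_1 .
\]
By convexity and Theorem~\ref{thm:bound},
\[
c\geq\varphi_f'(t)\geq\frac{\varphi_f(t)-\varphi_f(-t_1)}{t+t_1}
\geq c\,\frac{(1-2\epsilon')t+t_1}{t+t_1}\geq(1-2\epsilon')c.
\]

Let $S:=\lceil10d/\epsilon'^2\rceil$ and $\tau:=1/(10S)$.
The algorithm draws $S$ independent numbers by Proposition~\ref{prop:sampling}
and outputs their average.
By (\ref{eqn:variance}) and Chebyshev's inequality, the average of $S$ exact samples of ${\cal E}$
differs from $\varphi_f'(t)$ by more than $\epsilon'c$ with probability at most
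$1/(S\epsilon'^2c)\leq1/10$.
Except with probability $S\tau=1/10$, the output is within $\tau\leq\epsilon'c$ of this average.
So $|\hat c-c|\leq4\epsilon'c$ with probability at least $4/5$.
\end{proof}

The degree of the polynomial running time is $2^{O(d/\epsilon)}$.
This comes from the $2^m-1$ subsets in the proof of Proposition~\ref{prop:threshold},
and we do not know whether a fully polynomial scheme exists.
We also do not know whether the dependence on $H$ can be replaced by one on $\log H$.
Theorem~\ref{thm:bound} is no obstacle to this, since it does not involve $H$.
What is missing is a way to evaluate the slope $\varphi_f'(t)$ in time polynomial in $t$
rather than in $e^t$.

\end{document}
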